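# Asymptotically tight lower bounds for nonlinear extended formulations of convex envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Auxiliary variables can replace the piecewise description of a convex envelope by a few globally valid inequalities. We show that in the worst case they achieve almost nothing. For large $N$, we construct a biconvex quartic polynomial on $[0,1]^N$ such that every exact convex extended formulation of its envelope by elementary formulas has a single constraint with at least $N-O(N^{7/8})$ case distinctions, radicals or exponentials. No polynomial needs more than $N$ per constraint, even without auxiliary variables. For a second biconvex quartic, the boundary of every exact convex semialgebraic extended formulation has degree $2^{\Omega(N^2)}$, while degree $2^{O(N^2)}$ suffices for every quartic in the original space. Both lower bounds hold for any finite number of auxiliary variables and constraints.

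**Keywords** Convex envelope · Extended formulation · Biconvex function · Simultaneous convexification · Lower bounds

## 1 Introduction

The strongest convex relaxation of a constraint $\mu\ge f(x)$ over a box is the epigraph of the convex envelope of $f$. For a continuous function on the unit box, we denote it by
$$\mathcal K_f:=\operatorname{conv}\{(x,\mu)\mid x\in[0,1]^N,\ \mu\ge f(x)\}.$$
Explicit descriptions of $\mathcal K_f$ usually consist of several formulas, each valid on its own subdomain (e.g., see [13]).

Ballerstein and Michaels [3] showed that such case distinctions can disappear in an extended space. Building on the Reformulation–Linearization Technique [20], they treated functions $f(x,y)$ that are component-wise concave in $x$ and convex in $y$, and obtained a polytope and one further inequality. In their Example 6, seven cases give way to a single rational constraint. For component-wise concave functions, up to $N!$ linear pieces give way to $2^N+1$ inequalities.

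The goal of this paper is to determine how much this strategy can achieve for general polynomials. We admit arbitrary auxiliary variables and require only that the feasible set be convex. Our examples are *biconvex*, that is, convex in $x$ for fixed $y$ and convex in $y$ for fixed $x$. We consider two measures of complexity.

**Case distinctions.** We count the sign tests and exponentials in each constraint, where a radical counts as one exponential. In Theorem 2 we show that the worst case lies between $N-O(N^{7/8})$ and $N$, with or without auxiliary variables.

**Degree.** For semialgebraic formulations we allow any case distinctions and consider the degree of the boundary. In Theorem 3 we show that the worst case over quartics is $2^{\Theta(N^2)}$, again with or without auxiliary variables.

Both lower bounds follow from a transfer principle, Theorem 1. It embeds a prescribed convex set into an envelope so that the set reappears, as a limit of affine sections, in every extended formulation of these kinds.

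The closest earlier results concern conic formulations (see [10]). Scheiderer [19] proved that convex hulls of monomials need not have a semidefinite extended formulation, and further examples are given in [5,9]. Averkov [2] and Saunderson [18] found obstructions to formulations over products of small cones. Fawzi and Safey El Din [11] used algebraic degrees to bound the size of semidefinite formulations. These results do not exclude simple nonlinear formulas. Indeed, a recent preprint [14] exhibits hyperbolicity cones without semidefinite formulations, although such cones are described by polynomial inequalities. We are not aware of earlier bounds for our two measures that grow with $N$ and apply to arbitrary nonlinear constraints.

Several of our tools have precedents. Expanding a lift at a generic point goes back to [19] and, in terms of Taylor polynomials, to [9]. Constraining a nonnegative polynomial through its zeros is Hilbert's method (see [17]). For polynomial sign tests, our counting argument is that of Bröcker's fans [1] and is related to Rabin's bound [15]. Our treatment of exponentials is modeled on the valuation arguments in [7].

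Section 2 defines the two measures, Sect. 3 proves the transfer principle, and Sect. 4 derives the bounds. A lemma on the signs of elementary formulas is proved in the Appendix.

## 2 Extended formulations and their complexity

A *lift* of a closed convex set $\mathcal K$ is a convex set $Q\subseteq\mathbf R^d$ together with an affine map $\pi$ such that $\pi(\operatorname{cl}Q)=\mathcal K$. Taking the closure accommodates formulas that are valid only in the relative interior $\operatorname{ri}Q$.

A *formula* is a finite computation that starts from the variables and real constants. Each step applies one of the following operations to earlier results:

- $+$, $-$, $\times$, $/$ or $\log|\cdot|$, with the conventions $a/0=0$ and $\log|0|=0$;
- a function on a compact box that extends analytically to a neighborhood of that box;
- $\operatorname{sgn}$ or $\exp$.

We call steps of the last kind *switches*. An absolute value, a maximum of two terms, or a branch on an inequality takes one switch. So does a radical or real power $|a|^c=(a/a)\exp(c\log|a|)$.

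A *constraint* reads $\Phi\ge0$ or $\Phi>0$ for a formula $\Phi$. It is satisfied if all analytic functions receive arguments in their boxes and the inequality holds. A *closed-form extended formulation* is a finite list of constraints whose feasible set is a lift. The individual constraints need not be convex.

The *degree* $\deg Q$ of a convex semialgebraic set is the least degree of a polynomial that vanishes on the relative boundary of $Q$ but not on all of $\operatorname{aff}Q$. In any description of $Q$ by a Boolean combination of polynomial inequalities, the degrees sum to at least $\deg Q$. To see this, multiply those polynomials that do not vanish identically on $\operatorname{aff}Q$.

*Example 1* Suppose that $f$ is analytic near the box and belongs to one of the classes in [3]. The formulations in Theorems 4 and 5 of [3], restricted to the interior of their polytopes, have no switches.

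*Example 2* The description of
$$E_r:=\Big\{(a,t)\in[-1,1]^r\times\mathbf R\ \Big|\ t\ge\sum_{i=1}^r\max\{a_i,0\}^2\Big\}\tag{1}$$
has $r$ switches. The extended formulation with $t\ge\sum_i b_i^2$, $b\ge a$, $b\ge0$ has none.

We call a lift *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic lifts are tame, and so are closed-form extended formulations by [7]. We use two standard facts [6, Chaps. 6 and 7]. A definable surjection has a definable right inverse. For every $k$, a definable map on a nonempty open set is $C^k$ on some nonempty open subset.

A statement holds *eventually*, or for $1\gg\theta_1\gg\dots\gg\theta_k$, if
$$\exists\bar\theta_1>0\ \ \forall\theta_1\in(0,\bar\theta_1)\ \cdots\ \exists\bar\theta_k>0\ \ \forall\theta_k\in(0,\bar\theta_k)$$
it is true. A finite conjunction of such statements again holds eventually.

## 3 Sections of extended formulations

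In Sect. 3.1 we study lifts of convex hulls of monomials. In Sect. 3.2 we choose the monomials so that a prescribed set appears in every tame lift.

### 3.1 Convex hulls of monomials

Let $A\subseteq\mathbf Z^n_{\ge0}$ be finite and *down-closed*, so that $0\le\beta\le\alpha\in A$ implies $\beta\in A$ for integral $\beta$. Let $L_A$ be the span of the monomials $x^\alpha$, $\alpha\in A$, and put
$$\varphi(x):=(x^\alpha)_{\alpha\in A\setminus\{0\}},\qquad \mathcal C_A:=\operatorname{conv}\varphi([0,1]^n).$$
For $\alpha\ne0$, let $i(\alpha)$ be the first index with $\alpha_i>0$. With $y_0:=1$, we define
$$f_A(x,y):=\sum_{\alpha\in A\setminus\{0\}}\big(y_\alpha-x_{i(\alpha)}\,y_{\alpha-e_{i(\alpha)}}\big)^2 .\tag{2}$$
This is a biconvex polynomial of degree at most four in $n+|A|-1$ variables. We may also regard it as a function of further variables on which it does not depend.

Fix weights $\omega_i\in\mathbf Z_{>0}$ for the $x$-variables. Let $V$ be the space of polynomials of weighted degree at most $\delta$, where $\delta$ is an integer such that $L_A\subseteq V$. Let $V_1^*$ be the affine space of linear functionals $\ell$ on $V$ with $\ell(1)=1$.

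**Lemma 1** *Let $Q$ be a tame lift of $\mathcal K_{f_A}$ or of $\mathcal C_A$. There is a polynomial map $S:V_1^*\times\mathbf R^2\to\operatorname{aff}Q$, affine in its first argument, such that for each fixed $\ell$ the following holds for $1\gg\varepsilon\gg\theta$.*

(i) *If $\ell$ is a convex combination of evaluations at points of $\mathbf R^n$, then $S(\ell,\varepsilon,\theta)\in\operatorname{ri}Q$.*

(ii) *If $\ell(P)<0$ for some $P\in L_A$ that is nonnegative on $\mathbf R^n$, then $S(\ell,\varepsilon,\theta)\notin\operatorname{cl}Q$.*

*Proof* The function $f_A$ is nonnegative and vanishes exactly for $y=\varphi(x)$. Hence the face $\mu=0$ of $\mathcal K_{f_A}$ projects onto $\mathcal C_A$. In both cases there are thus an affine subspace $H$, an affine map $\pi'$ and a nonempty open box $U$ such that $Q':=H\cap\operatorname{cl}Q$ satisfies
$$\varphi(U)\subseteq\pi'(Q')\subseteq\mathcal C_A.\tag{3}$$
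By tameness, there is a map $\psi:U\to Q'$ with $\pi'\circ\psi=\varphi$ that is $C^{\delta+1}$ near some $x^0\in U$. Let $\Psi(x)$ consist of the terms of weighted degree at most $\delta$ in the Taylor expansion of $\psi(x^0+x)$. Then $\Psi$ takes values in $\operatorname{aff}Q'$, and $\pi'(\Psi(x))=\varphi(x^0+x)$.

Put $\Delta_\varepsilon x:=(\varepsilon^{2\omega_i}x_i)_i$ and $\kappa:=\varepsilon^{2\delta+1}$. Choose $z^0\in\operatorname{ri}Q'$ and $z^1\in\operatorname{ri}Q$. Applying $\ell$ component-wise, we set
$$S':=(1-\kappa)\,\ell(\Psi\circ\Delta_\varepsilon)+\kappa z^0\in\operatorname{aff}Q',\qquad S:=(1-\theta)S'+\theta z^1 .$$

(i) For fixed $x$ we have $\Psi(\Delta_\varepsilon x)=\psi(x^0+\Delta_\varepsilon x)+O(\varepsilon^{2\delta+2})$, and the error is parallel to $\operatorname{aff}Q'$. Therefore
$$S'=(1-\kappa)\bar z+\kappa\big(z^0+O(\varepsilon)\big)$$
for some $\bar z\in Q'$. For small $\varepsilon$ this gives $S'\in Q'$, and hence $S\in\operatorname{ri}Q$.

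(ii) The polynomial $P_\varepsilon(x):=\varepsilon^{2\delta}P(\Delta_\varepsilon^{-1}(x-x^0))$ is nonnegative and has bounded coefficients as $\varepsilon\to0$. It lies in $L_A$ because $A$ is down-closed. Let $[P_\varepsilon]_L$ be the affine function with $[P_\varepsilon]_L\circ\varphi=P_\varepsilon$. It is nonnegative on $\mathcal C_A$, whereas
$$[P_\varepsilon]_L(\pi'(S'))=(1-\kappa)\,\varepsilon^{2\delta}\ell(P)+O(\kappa)<0$$
for small $\varepsilon$. By (3), $S'\notin Q'$. Since $S'\in H$, we get $S'\notin\operatorname{cl}Q$. The same holds for $S$ if $\theta$ is small. □

To verify the hypothesis of (i), we use the following form of conic duality.

**(D)** *Consider a finite-dimensional space of functions on a set $X$ that contains the constants. If a functional $\ell$ with $\ell(1)=1$ is positive on all nonzero nonnegative functions in the space, then it is a convex combination of evaluations at points of $X$.*

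Indeed, $\ell$ is an interior point of the closure of the convex cone generated by the evaluations, and so it belongs to that cone.

### 3.2 The transfer principle

Let $E\subseteq\mathbf R^{k}$ be closed and convex with nonempty interior. We call $E$ a *limit section* of $Q$ if there is a polynomial map $T:\mathbf R^{k}\times\mathbf R^3\to\operatorname{aff}Q$, affine in its first argument, such that for each fixed $e$ and $1\gg\lambda\gg\varepsilon\gg\theta$,
$$T(e,\lambda,\varepsilon,\theta)\in\operatorname{ri}Q\ \text{ if } e\in\operatorname{int}E,\qquad T(e,\lambda,\varepsilon,\theta)\notin\operatorname{cl}Q\ \text{ if } e\notin E .$$

A *quadratic system of size $s$* consists of at most $s$ equations $q_i(v,h)=0$ in at most $s$ variables, where $v\in\mathbf R^p$ and each $q_i$ has degree at most two and at most four terms. We require that its solution set $Z$ be compact and that the projection of $Z$ to the $v$-space affinely span $\mathbf R^p$. The system *represents* the convex function $g$ with epigraph
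$$\operatorname{conv}\{(v,t)\mid (v,h)\in Z,\ t\ge h_1\}.$$
For instance, the convex envelope of any polynomial over a box has such a representation.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let a quadratic system of size $s$ represent a function $g$ of $p$ variables, and let $K\ge1$ be an integer. Then there is a set $A$ such that $f_A$ has at most $(p+2)(K+CK^{6/7})+Cs$ variables and*
$$E:=\Big\{(a^1,\dots,a^K,t)\in\mathbf R^{pK+1}\ \Big|\ t\ge\sum_{j=1}^K g(a^j)\Big\}$$
*is a limit section of every tame lift of $\mathcal K_{f_A}$.*

A lift of $E$ itself could treat the $K$ summands separately. The construction prevents this by attaching them all to a single coefficient of a nonnegative polynomial.

*Proof* **Step 1: A variable that carries the common coefficient.** For a small $\tau>0$, we append variables $\rho_0,\rho_1,\rho_2$ to $h$ and add the equations
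$$\rho_0^2=576+\tau h_1,\qquad \rho_0=\rho_2^2,\qquad \rho_0\rho_1=1200$$
to the system. Every solution extends, so $g$ does not change. We keep the names $q_i$ and $Z$. With a new variable $w$, put
$$R:=w^4+10w^3+35w^2+\rho_1w+\rho_0,\qquad W:=(R^2-576-2400w)/\tau .$$
For $(\rho_0,\rho_1)=(24,50)$ we have $R=(w+1)(w+2)(w+3)(w+4)$. By compactness we can fix $\tau$ so that, at every point of $Z$, the polynomial $R$ has four distinct negative roots in $w$.

To the right of the largest root, $R^2$ is convex and therefore lies above its tangent $\rho_0^2+2400w$ at $w=0$. This tangent is increasing and is nonpositive at that root, so it also lies below $R^2$ further to the left. On $Z\times\mathbf R$ we thus have
$$W\ge h_1,\quad\text{with equality for } w=0.\tag{4}$$

**Step 2: Variables that index the summands.** Let $m\ge7$ be minimal with $\binom m7-\binom m{\le6}\ge K$. Then $m=O(K^{1/7})$ and $\binom m{\le7}=K+O(K^{6/7})$. Let $Y$ be the set of vectors $u\in\{0,1\}^m$ with exactly seven ones.

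The polynomials of degree at most six span a space of dimension at most $\binom m{\le6}$ on $Y$. Hence there is a partition $Y=Y_0\cup\{u^1,\dots,u^K\}$ and there are numbers $\nu_{ju}$ such that
$$F(u^j)=\sum_{u\in Y_0}\nu_{ju}F(u)\qquad\text{whenever }\deg F\le6.\tag{5}$$
In particular, $\sum_u\nu_{ju}=1$. Let $M_j(u)$ be the product of the seven variables in the support of $u^j$. On $Y$, it is the indicator function of $u^j$.

**Step 3: The set $A$.** Let $x:=(u,v,h,w)$. We give weight two to the variables in $h$ and weight one to all others, and we put $\delta:=8$. The polynomials
$$\Theta:=\sum_i(u_i^2-u_i)^4+\Big(\sum_iu_i-7\Big)^2+\sum_iq_i^2,$$
$$\Omega:=1+\sum_iu_i^8+\sum_iv_i^8+\sum_ih_i^4+w^8$$
belong to $V$. The zero set of $\Theta$ is $X:=Y\times Z\times\mathbf R$.

Let $A$ be the smallest down-closed set such that $L_A$ contains $\Theta$, $\Omega$, $R^2$ and all $M_j$, $M_jv_i$, $M_jw$. Then $L_A\subseteq V$ and
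$$|A|\le(p+2)\binom m{\le7}+O(m+s).$$
Since $n=m+O(s)$, the bound on the number of variables follows.

**Step 4: Prescribed zeros.** Let $V_X$ consist of the restrictions to $X$ of the polynomials in $V$. Let $V_0$ be the space of functions on $X$ of the form
$$P=\begin{cases}cR^2/\tau,&u\in Y_0,\\ cW+b_j+\beta_j^\top v+\gamma_jw,&u=u^j.\end{cases}\tag{6}$$
The coefficients $c,b_j,\beta_j,\gamma_j$ are determined by $P$. Each such function is the restriction of a polynomial
$$cR^2/\tau+\sum_jM_j(u)\,l_j(v,w)\in L_A\tag{7}$$
with affine $l_j$. In particular, $V_0\subseteq V_X$.

Put $\Sigma:=\{x\in X\mid u\in Y_0,\ R=0\}$. We claim that every $P\in V$ that is nonnegative on $X$ and vanishes on $\Sigma$ restricts to an element of $V_0$.

The coefficient of $w^8$ in $P$ is a constant, which we write as $c/\tau$. Fix $u\in Y_0$ and a point of $Z$. Then $P$ is a nonnegative polynomial in $w$ of degree at most eight that vanishes at the four roots of $R$. Hence it equals $cR^2/\tau$.

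Next, expand $P$ in monomials in $(v,h,w)$. Every monomial other than $1$, $v_i$ and $w$ has weight at least two, so its coefficient has degree at most six in $u$. By (5), the difference
$$P(u^j,\cdot)-\sum_{u\in Y_0}\nu_{ju}P(u,\cdot)$$
is an affine function of $(v,w)$. On $Z\times\mathbf R$ the sum equals $cR^2/\tau$. This proves the claim.

**Step 5: The map $T$.** Choose finitely many points of $\Sigma$ whose evaluations on $V_X$ span all evaluations at $\Sigma$. Let $\ell_0$ be the average of these evaluations. Extend the coefficients in (6) to linear functionals on $V_X$. For $e=(a^1,\dots,a^K,t)$, put
$$\ell'_e(P):=ct+\sum_j(b_j+\beta_j^\top a^j),\qquad \ell_{e,\lambda}:=\ell_0+\lambda\big(\ell'_e-\ell'_e(1)\,\ell_0\big).$$
Through restriction to $X$, we regard $\ell_{e,\lambda}$ as an element of $V_1^*$. It is affine in $e$. Given a tame lift, we take $S$ from Lemma 1 and define $T(e,\lambda,\varepsilon,\theta):=S(\ell_{e,\lambda},\varepsilon,\theta)$.

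**Step 6: Interior points.** Let $e\in\operatorname{int}E$, and let $P\in V_X$ be nonnegative with $\ell_0(P)=0$. By Step 4, $P$ has the form (6), and $c\ge0$. Setting $w=0$ and using (4), we obtain
$$ch_1+b_j+\beta_j^\top v\ge0\quad\text{on }Z,\qquad j=1,\dots,K.\tag{8}$$
Thus the affine function $e'\mapsto\ell'_{e'}(P)$ is nonnegative on $E$. If it vanishes at $e$, it vanishes identically. In that case $c=0$, all $\beta_j=0$, and $\sum_jb_j=0$. Since $b_j+\gamma_jw\ge0$ for all $w$, this forces $P=0$.

Consider the compact set of nonnegative functions of norm one in $V_X$. On this set $\ell_0\ge0$, and $\ell'_e>0$ wherever $\ell_0=0$. Hence $\ell_{e,\lambda}$ is positive on it for all small $\lambda>0$. By (D), Lemma 1(i) applies.

**Step 7: Exterior points.** Let $e\notin E$. Some affine function $ct+b+\sum_j\beta_j^\top a^j$ is nonnegative on $E$ and negative at $e$. Then $c\ge0$ and
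$$b+\sum_j\min_Z\,(ch_1+\beta_j^\top v)\ge0.$$
We can therefore split $b=\sum_jb_j$ so that (8) holds. Let $P$ be the polynomial (7) that corresponds to these coefficients and $\gamma_j=0$. It is nonnegative on $X$ by (4), and it vanishes on $\Sigma$. Hence $\ell_{e,\lambda}(P)=\lambda\ell'_e(P)<0$. Fix $\lambda>0$, and choose $\eta>0$ with $\ell_{e,\lambda}(P+\eta\Omega)<0$.

We show that $P+\eta\Omega+M\Theta$ is nonnegative on $\mathbf R^n$ for large $M$. Homogenize to weighted degree eight with a variable $x_0$ of weight one, and mark the results by a bar. Consider a zero of $\bar\Theta\ge0$ on the compact set $\{\bar\Omega=1\}$.

If $x_0\ne0$, this zero corresponds to a point of $X$, so $\bar P\ge0$. If $x_0=0$, then $\bar\Theta\ge\sum_iu_i^8$ forces $u=0$, and $\bar P\ge0$ follows from (7). Thus $\bar P+\eta\bar\Omega$ is positive at all these zeros. By compactness, $\bar P+\eta\bar\Omega+M\bar\Theta$ is positive on $\{\bar\Omega=1\}$ for large $M$, and the assertion follows by homogeneity.

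Since $\ell_{e,\lambda}(\Theta)=0$, Lemma 1(ii) applies to $P+\eta\Omega+M\Theta\in L_A$. □

## 4 Lower bounds for the convex envelope of biconvex functions

### 4.1 Case distinctions

**Theorem 2** (a) *For every sufficiently large $N$ there is a biconvex quartic $f$ on $[0,1]^N$ such that every closed-form extended formulation of $\mathcal K_f$ has a constraint with at least $N-O(N^{7/8})$ switches.*

(b) *For every polynomial $f$ in $N$ variables, $\mathcal K_f$ is described without auxiliary variables by finitely many constraints with at most $N$ switches each.*

*Proof* (a) Consider the equations
$$v_i=v_i^+-v_i^-,\quad v_i^+v_i^-=0,\quad v_i^\pm(1-v_i^\pm)=(d_i^\pm)^2,\quad \zeta_i=\zeta_{i-1}+(v_i^+)^2$$
for $i=1,\dots,p$, together with $\zeta_0=0$ and $h_1=\zeta_p$. This system has size $O(p)$ and represents $\sum_i\max\{v_i,0\}^2$ on $[-1,1]^p$. The set $E$ of Theorem 1 is then the set $E_r$ in (1), with $r=pK$.

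Take $p:=\lfloor N^{1/8}\rfloor$. For $K\le N/p$, the function $f_A$ has at most
$$r+O(K+pK^{6/7}+p)=r+O(N^{7/8})$$
variables. We can therefore choose $K$ so that $r\ge N-O(N^{7/8})$ and $f:=f_A$ has at most $N$ variables.

Let $Q$ be the feasible set of a closed-form extended formulation, and let $T$ exhibit $E_r$ as a limit section of $Q$. For $\sigma\in\{\pm1\}^{r+1}$, put
$$e_\sigma:=\Big(\sigma_1\theta_1,\ \dots,\ \sigma_r\theta_r,\ \sum_{i=1}^r\theta_i^2-\sigma_{r+1}\theta_{r+1}\Big).$$
Let $\mathbf 1$ be the all-ones vector. Then $e_{\mathbf 1}\notin E_r$. For every other $\sigma$ we have $e_\sigma\in\operatorname{int}E_r$, provided that $0<\theta_{r+1}<\theta_i^2<1$ for all $i\le r$. Hence, for $1\gg\theta_1\gg\dots\gg\theta_{r+4}$, the point
$$z_\sigma:=T(e_\sigma,\theta_{r+2},\theta_{r+3},\theta_{r+4})$$
lies in $Q$ if and only if $\sigma\ne\mathbf 1$. If all constraints had fewer than $r$ switches, Lemma 2 of the Appendix would give $z_{\mathbf 1}\in Q$ eventually, a contradiction.

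(b) The complement of $\mathcal K_f$ is an open semialgebraic subset of $\mathbf R^{N+1}$. Every such set is a finite union of sets defined by systems of strict polynomial inequalities [4, Thm. 2.7.2]. By the Bröcker–Scheiderer theorem, $N+1$ inequalities suffice in each system [4, Sect. 6.5]. Thus $\mathcal K_f$ is defined by finitely many constraints $\max\{P_1,\dots,P_{N+1}\}\ge0$, each of which takes $N$ switches. □

### 4.2 Degree

**Theorem 3** (a) *For every sufficiently large $N$ there is a biconvex quartic $f$ on $[0,1]^N$ such that every semialgebraic lift $Q$ of $\mathcal K_f$ satisfies $\deg Q\ge2^{\Omega(N^2)}$.*

(b) *Every polynomial $f$ of degree at most four in $N$ variables satisfies $\deg\mathcal K_f\le2^{O(N^2)}$.*

*Proof* (a) Let $p=1$ and consider the system
$$d_i^2=d_i,\quad \zeta_i=2\zeta_{i-1}+d_i\quad(i=1,\dots,K),\qquad \zeta_0=0,\quad v=\zeta_K,\quad h_1=v^2 .$$
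It has size $O(K)$ and represents the piecewise linear interpolant of $v^2$ on $\{0,\dots,2^K-1\}$. We apply Theorem 1 with $K$ summands. Then $f_A$ has $O(K)$ variables, so we can take $K=\Omega(N)$. The set $E$ is a polyhedron with at least $(2^K-1)^K$ facets.

Let $F$ be a polynomial that vanishes on the relative boundary of $Q$ but not on all of $\operatorname{aff}Q$. Choose increasing finite sets $I_k$ and $O_k$ whose unions are dense subsets of $\operatorname{int}E$ and of the complement of $E$, respectively. By Theorem 1, there are affine maps $T_k$ into $\operatorname{aff}Q$ with
$$T_k(I_k)\subseteq\operatorname{ri}Q,\qquad T_k(O_k)\cap\operatorname{cl}Q=\emptyset.$$
These conditions survive a small translation within $\operatorname{aff}Q$, so we may assume $F\circ T_k\not\equiv0$. After normalization, a subsequence of the polynomials $F\circ T_k$ converges to some $F^*\ne0$ with $\deg F^*\le\deg F$.

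Let $e\in I_j$ and $e'\in O_j$. For all $k\ge j$, the polynomial $F\circ T_k$ has a zero on the segment $[e,e']$, and hence so has $F^*$. Letting $e$ and $e'$ tend to a boundary point of $E$, we see that $F^*$ vanishes on every facet. Therefore $\deg F\ge(2^K-1)^K$.

(b) Let $(x,\mu)$ lie on the graph of the envelope, with $x$ in the interior of the box. Let $\xi^\top x+\gamma$ be a supporting affine function at this point. By Carathéodory's theorem, $x$ is a convex combination of points $x^0,\dots,x^N$ at which this function touches $f$. Hence, for all $i$ and $k$,
$$x=\sum_i\lambda_ix^i,\qquad \sum_i\lambda_i=1,\qquad \mu=\xi^\top x+\gamma,$$
$$f(x^i)=\xi^\top x^i+\gamma,\qquad x^i_k(1-x^i_k)\big(\partial_kf(x^i)-\xi_k\big)=0.$$
These are $O(N^2)$ equations of degree at most five. By Bézout's inequality, the degrees of the irreducible components of their complex solution set sum to at most $2^{O(N^2)}$.

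On each component, one factor of every equation of the last type vanishes identically. On its smooth part we thus have $(\nabla f(x^i)-\xi)^\top dx^i=0$. This gives $(x^i)^\top d\xi+d\gamma=0$ for all $i$, and hence $d\mu=\xi^\top dx$. Consequently, the projection of the component to the $(x,\mu)$-space is not Zariski dense.

Linear projections do not increase the degree, and a proper irreducible variety lies in a hypersurface of at most its degree (see [12]). Thus a nonzero complex polynomial of degree $2^{O(N^2)}$ vanishes at all points $(x,\mu)$ under consideration. Its real or its imaginary part is nonzero. Multiplied by $\prod_kx_k(1-x_k)$, that part vanishes on the boundary of $\mathcal K_f$. □

### 4.3 Monomials in two variables

The constants in Theorem 1 are large. A direct argument shows that the number of switches is unbounded even if $f(x,y)$ becomes convex after fixing two variables. It also applies to the convex hull of all monomials of bounded degree considered in [3, Sect. 2.2].

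**Theorem 4** *Let $r\ge1$, and let $A$ consist of all exponents in two variables of degree at most $4r+2$. Every closed-form extended formulation of $\mathcal C_A$ or of $\mathcal K_{f_A}$ has a constraint with at least $r$ switches.*

*Proof* We use Lemma 1 with unit weights and $V=L_A$. Identify $\mathbf R^2$ with $\mathbf C$, and put $k:=4r+1$. For $\sigma\in\{\pm1\}^{r+1}$ and $1\gg\theta_1\gg\dots\gg\theta_{r+1}$, let
$$s_0:=1,\qquad s_i:=\sigma_i\theta_i\quad(1\le i\le r),\qquad b:=\sigma_{r+1}\theta_{r+1}.$$
Let $\ell_s$ be the average of the evaluations at the points $s_i\zeta$ with $0\le i\le r$ and $\zeta^k=1$. Put $\ell_\sigma(P):=(1+b)\ell_s(P)-bP(0)$. If $b<0$, this is a convex combination of evaluations.

Suppose that some $s_i$ is negative, and let $P\ge0$ satisfy $\ell_s(P)=0$. Averaging $P$ over the symmetries of the regular $k$-gon gives a nonnegative polynomial
$$F(|x|^2)-B\operatorname{Re}x^k,\qquad \deg F\le2r+1,\tag{9}$$
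that vanishes at all $s_i$. On the circle through $s_0$ this forces $B\ge0$, and on the circle through a negative $s_i$ it forces $B\le0$. Thus $B=0$, and $F$ has $r+1$ double roots. It follows that $F=0$, and hence $P=0$. By compactness and (D), $\ell_\sigma$ is a convex combination of evaluations for small $|b|$.

Now let $\sigma=\mathbf 1$. There is a nonzero pair $(F,B)$ such that $F(t^2)-Bt^k$ has double roots at $s_0,\dots,s_r$, because this imposes $2r+2$ linear conditions on $2r+3$ coefficients. By Descartes' rule of signs, the coefficients are nonzero and alternate in sign, and the positive roots are exactly these double roots. Normalizing $F(0)=1$, we get $B>0$ and $F(t^2)\ge Bt^k$ for $t\ge0$. Thus (9) is nonnegative, and $\ell_{\mathbf 1}$ takes the value $-b<0$ on it.

By Lemma 1, eventually $S(\ell_\sigma,\theta_{r+2},\theta_{r+3})$ is feasible exactly for $\sigma\ne\mathbf 1$. Lemma 2 completes the proof. □

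### 4.4 Comparison with available formulations

Linear matrix inequalities are sign conditions on principal minors, and hyperbolicity cones are also described by polynomial inequalities [16]. They need no switches, while exponential and power cones in dimension three need a bounded number. For large $N$, Theorem 2 therefore excludes all combinations of such constraints, and of those in Example 1. It also excludes every fixed finite library of closed-form convex constraints.

Theorem 3 shows that admitting arbitrary case distinctions does not restore the size $2^N+1$ achieved in [3] for component-wise concave functions. If all polynomials in a formulation have degree $2^{O(N)}$, then $2^{\Omega(N^2)}$ of them are needed.

*Remark 1* The lower bounds also hold if some variables of $\operatorname{cl}Q$ are required to be integral before projecting. Each integer assignment accounts for a definable set of points $x\in[0,1]^n$ at which $\varphi(x)$ is attained. These countably many sets cover the cube, so one of them has interior points. Adding the corresponding assignment to the equations of $H$ yields (3), and the proof of Lemma 1 continues unchanged.

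*Remark 2* The results concern exact formulations in the worst case. They make no statement about approximations or generic polynomials. The constraints in Theorem 2(b) need not be individually convex. Theorem 3(b) bounds the degree of the boundary, not the length of a full description.

## Appendix

**Lemma 2** *Let $k\ge r+1\ge2$, and let $z:\mathbf R^k\to\mathbf R^d$ be a polynomial map. For $\sigma\in\{\pm1\}^{r+1}$, put*
$$z_\sigma:=z(\sigma_1\theta_1,\dots,\sigma_{r+1}\theta_{r+1},\theta_{r+2},\dots,\theta_k).$$
*If a constraint with fewer than $r$ switches is eventually satisfied by $z_\sigma$ for every $\sigma\ne\mathbf 1$, then it is eventually satisfied by $z_{\mathbf 1}$.*

*Proof* We identify functions of $\theta$ that agree eventually, and we understand limits and signs in the same sense. Let $G$ be a subgroup of $\{\pm1\}^{r+1}$. We work with families $a=(a_\sigma)_{\sigma\in G}$ of functions and call $a$ *small* if every $a_\sigma$ tends to zero.

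For a multiplicative group $\mathfrak M$ of families, let $\mathcal F$ consist of all families $\mathfrak m\,U(\mathfrak m_1,\dots,\mathfrak m_j)$, where $\mathfrak m\in\mathfrak M$, the $\mathfrak m_i\in\mathfrak M$ are small, and $U$ is a real power series that converges near zero. We call $\mathfrak M$ a *scale* if every $\mathfrak m\in\mathfrak M$ has the following properties.

(S1) If $\mathfrak m\ne1$, then $\mathfrak m$ or $1/\mathfrak m$ is small.

(S2) Each $\mathfrak m_\sigma$ has an eventual sign $\chi_{\mathfrak m}(\sigma)$, and $\chi_{\mathfrak m}:G\to\{\pm1\}$ is a homomorphism.

(S3) $\log|\mathfrak m|\in\mathcal F$.

The restriction of a scale to a subgroup of $G$ is again a scale.

Initially, let $G=\{\pm1\}^{r+1}$. Let $\mathfrak M$ be generated by the $k$ arguments of $z$ in the definition of $z_\sigma$ and by all iterated logarithms of $1/\theta_1,\dots,1/\theta_k$. Property (S1) follows by considering the last variable that occurs in a product. Properties (S2) and (S3) are immediate.

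**Leading terms.** By (S1), any scale is a totally ordered group. A sum of two elements of $\mathcal F$ belongs to $\mathcal F$, as one sees by factoring out the dominant prefactor. Thus $\mathcal F$ is a ring, and initially it contains the components of $(z_\sigma)_\sigma$.

In a totally ordered abelian group, finitely many positive elements are nonnegative integer combinations of finitely many linearly independent positive elements [8]. In an element of $\mathcal F$ we may therefore assume that $\mathfrak m_1,\dots,\mathfrak m_j$ are multiplicatively independent. By Dickson's lemma, a nonzero series $U$ is a finite sum of distinct monomials, each multiplied by a convergent series with nonzero constant term. After substitution, one of these monomials dominates the others. Hence every nonzero $a\in\mathcal F$ can be written as
$$a=c\,\mathfrak m\,(1+\eta),\tag{10}$$
where $c\in\mathbf R\setminus\{0\}$, $\mathfrak m\in\mathfrak M$, and $\eta$ is a convergent series without constant term in small elements of $\mathfrak M$. We call $\mathfrak m$ the *leading monomial* of $a$. It is unique by (S1).

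By (10), the sign of $a_\sigma$ is $\operatorname{sgn}(c)\chi_{\mathfrak m}(\sigma)$. If $|G|\ge4$, a nontrivial homomorphism takes both values on $G\setminus\{\mathbf 1\}$. In that case,
$$a_\sigma\ge0\text{ for all }\sigma\in G\setminus\{\mathbf 1\}\quad\Longrightarrow\quad a=0\ \text{ or }\ a_\sigma>0\text{ for all }\sigma\in G.\tag{11}$$

We now run through the formula and keep all results in $\mathcal F$. At a switch we may enlarge the scale and pass to a subgroup of index at most two. Since there are at most $r-1$ switches, $|G|\ge4$ holds throughout.

**Steps other than switches.** By (10) and (S3), $\mathcal F$ is closed under division and under $\log|\cdot|$. Consider an analytic function on a box. Its arguments lie in the box for $\sigma\ne\mathbf 1$, and by (11) also for $\sigma=\mathbf 1$. Being bounded, they are convergent series in small elements of $\mathfrak M$, and their limit is a point of the box that does not depend on $\sigma$. Taylor expansion at that point shows that the result lies in $\mathcal F$.

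**The step $\operatorname{sgn}a$.** If $a\ne0$, we pass to the kernel of $\chi_{\mathfrak m}$, where $\mathfrak m$ is the leading monomial of $a$. The result is then a constant.

**The step $\exp a$.** The set
$$\Lambda:=\{\tfrac1j\log|\mathfrak m|\ \mid\ j\in\mathbf Z_{>0},\ \mathfrak m\in\mathfrak M\}$$
is a $\mathbf Q$-subspace of $\mathcal F$. By (S1), each of its nonzero elements tends to $+\infty$ for all $\sigma$ or to $-\infty$ for all $\sigma$. The leading monomial of such an element therefore has trivial $\chi$.

Suppose first that $a-\lambda$ is bounded for some $\lambda\in\Lambda$. Put $\mathfrak n:=\exp\lambda$, and let $j\ge1$ be minimal with $\mathfrak n^j=|\mathfrak m|$ for some $\mathfrak m\in\mathfrak M$. We pass to the kernel of $\chi_{\mathfrak m}$, so that $\mathfrak n^j=\mathfrak m$, and adjoin $\mathfrak n$ to $\mathfrak M$. Each new element has the form $\mathfrak n^i\mathfrak m'$ with $0<i<j$. By minimality of $j$, the logarithm of its absolute value is a nonzero element of $\Lambda$. This gives (S1) and (S3), and (S2) holds because $\mathfrak n>0$. Now $\exp a=\mathfrak n\exp(a-\lambda)$ lies in the new $\mathcal F$.

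Otherwise, all elements $a-\lambda$, $\lambda\in\Lambda$, are unbounded. If two of them have different leading monomials, the dominant one is the leading monomial of their difference. That difference lies in $\Lambda$, so this monomial has trivial $\chi$. Consequently, at most one of the leading monomials of the elements $a-\lambda$ has nontrivial $\chi$. If there is one, we pass to its kernel. Then every $a-\lambda$ tends to $+\infty$ for all $\sigma$ or to $-\infty$ for all $\sigma$. For integers $i\ne0$ we have
$$\log|\mathfrak m\exp(ia)|=i\big(a+\tfrac1i\log|\mathfrak m|\big).$$
Hence adjoining $\exp a$ to $\mathfrak M$ yields a scale.

The formula is thus eventually defined at $z_{\mathbf 1}$, and its value lies in $\mathcal F$. The assertion follows from (11), for both weak and strict inequalities. □
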